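\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\Op}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Near Ties and Homological Obstructions for Integer ReLU Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a ReLU network with integer weights computes the maximum of $n$
inputs in $[0,1]$ exactly, given that only prescribed sets of inputs may lie
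within $\eps$ of the maximum. These sets form a simplicial complex. For
$k\ge2$ and $\eps<2^{-k}$, we prove that $k$ hidden layers suffice if and only
if the complex has no nonzero mod-two cycle of dimension $2^k-1$. We also bound
the least integer multiple of the maximum that $k\ge2$ hidden layers can compute
when fewer than $r$ inputs may lie within $\eps<1/2$ of the maximum. For every
$n\ge r$, this multiplier is divisible by the least multiplier for $r$
unrestricted inputs and has the same prime divisors. For fixed $k$ and $r$, the
construction behind the upper bound has $O(n^2+n^{r-1})$ neurons. In particular,
the two-layer multipliers for six and seven inputs cannot be lowered by
discarding the inputs at which all coordinates nearly tie.
\end{abstract}

\section{Introduction}

The maximum of $n$ numbers has a ReLU representation with two hidden layers and
rational weights \cite{brunck}, whereas integer weights require
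$\lceil\log_2n\rceil$ hidden layers \cite{hhl}. Cheng \cite{cheng} measures the
difference by the least multiple of the maximum that two integer layers can
compute. This multiplier is two for six inputs, and two or six for seven. Such
results demand exactness everywhere, including at inputs where many coordinates
tie. At the other extreme, if the largest coordinate is separated from the rest,
then two integer layers suffice without a multiplier \cite{srv}. Which ties can
be admitted before a multiplier becomes necessary?

The answer is topological. An integer network can have the correct local form at
every admitted tie and still fail to exist globally. The obstruction is a cycle
in the complex of admitted ties. When there is no such cycle, we assemble a
network from local pieces and cancel the remaining errors against one another.

\subsection{Model and principal results}

Let $\sigma(a)=\max(0,a)$, $M_n(x)=\max(x_1,\dots,x_n)$, and
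$f_d(y)=\max(0,y_1,\dots,y_d)$. A network is \emph{integer} if all its weights,
including those of the output, are integers. Widths are finite but unrestricted.
Our constructions have zero biases, and our lower bounds allow arbitrary real
biases.

For $k\ge2$, let $E_d^{(k)}$ be the least positive $m$ for which a zero-bias
integer network with $k$ hidden layers computes $mf_d$, or equivalently
$mM_{d+1}$, on the whole space. It exists by \cite[Theorem 1]{brunck}, and the
admissible multipliers are its multiples. Restriction gives
$E^{(k)}_{d-1}\mid E^{(k)}_d$, and a binary tree of maxima gives $E_d^{(k)}=1$
for $d<2^k$. The main theorem of \cite{cheng} states that $E_5^{(2)}=2$ and
$E_6^{(2)}\in\{2,6\}$.

For $\eps>0$ and a simplicial complex $\K$ on $[n]=\{1,\dots,n\}$, put
\[
 A_\eps(x)=\{i:x_i>M_n(x)-\eps\},\qquad
 U_\K(\eps)=\{x\in[0,1]^n:A_\eps(x)\in\K\}.
\]
The faces of $\K$ are thus the sets of inputs allowed to nearly tie for the lead.

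\begin{theorem}[Homological criterion]\label{thm:main}
Let $k\ge2$ and $0<\eps<2^{-k}$. The following are equivalent:
\begin{enumerate}
\item a zero-bias integer network with $k$ hidden layers equals $M_n$ on
$U_\K(\eps)$;
\item an integer network with $k$ hidden layers and real biases equals an odd
multiple of $M_n$ on $U_\K(\eps)$;
\item $\K$ has no nonzero simplicial cycle of dimension $2^k-1$ over $\F_2$.
\end{enumerate}
\end{theorem}

For the full simplex on $[n]$, the third condition reads $n\le2^k$, the threshold
of \cite{hhl}. In general it is not a condition on the size of the ties. Take
$k=2$ and eight inputs arranged in four pairs, and forbid two partners to be
near the maximum together. Then $\K$ is a three-sphere with sixteen facets. No
integer network with two hidden layers computes the maximum on this domain,
although every admitted tie involves at most four inputs. If any one of the
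sixteen four-way ties is also forbidden, such a network exists. The criterion
also detects torsion: a triangulated suspension of the real projective plane is
obstructed, although it has no rational three-cycle.

The second theorem treats ties of bounded size and arbitrary multipliers.

\begin{theorem}[Multipliers under a gap]\label{thm:gap}
Let $k\ge2$, $2\le r\le n$, and $0<\eps<1/2$, and put
$U=\{x\in[0,1]^n:|A_\eps(x)|<r\}$.
\begin{enumerate}
\item If an integer network with $k$ hidden layers and real biases equals $mM_n$
on $U$, where $m\in\Z$, then $E^{(k)}_{r-1}\mid m$.
\item For $m=E_1^{(k)}E_2^{(k)}\cdots E_{r-1}^{(k)}$ there is such a network with
zero biases and at most $c(k,r)(n^2+n^{r-1})$ neurons.
\end{enumerate}
The two bounds on the multiplier coincide when $r\le2^k+1$.
\end{theorem}

Taking $n=r$ shows that the multipliers studied in \cite{cheng} do not decrease
when all inputs with $\max_ix_i-\min_ix_i<\eps$ are discarded. For two hidden
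layers and any $n\ge r$, the least multiplier is one when $r\le4$, two when
$r=5$, and two or four when $r=6$. Over a localization of $\Z$ the number of
inputs plays no role at all.

\begin{corollary}[Localization]\label{cor:local}
Let $k,r,n,\eps,U$ be as in Theorem~\ref{thm:gap}, and let $R$ be a unital
subring of $\mathbb Q$. A network with $k$ hidden layers and weights in $R$
computes $M_n$ on $U$ if and only if such a network computes $M_r$ on $\R^r$.
\end{corollary}

\begin{proof}
Clearing denominators layer by layer shows that either statement is equivalent
to the existence of an integer multiplier that is a unit of $R$. By
Theorem~\ref{thm:gap} and the divisibility $E_j^{(k)}\mid E_{r-1}^{(k)}$ for
$j<r$, the two least multipliers have the same prime divisors.
\end{proof}

\subsection{Comparison with prior constructions}

Safran, Reichman, and Valiant \cite[Section 3]{srv} switch off each coordinate by
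a large penalty whenever another coordinate exceeds it. This is the case $r=2$
of Theorem~\ref{thm:gap}(2), and it is the first step of our induction. The
difficulty for larger ties is that the local error is itself a network with $k$
hidden layers. It must be switched off without using another layer.

The volume obstruction is due to Haase, Hertrich, and Loho \cite{hhl} and was
extended to other primes in \cite{ahm}. Those bounds concern the whole input
space. We use their result at individual points and sum it over a chain.
Lemma~\ref{lem:parity} supplies a converse in dimension $2^k$. Its proof uses
joins over parallelograms, an idea taken from the five-input construction of
Bakaev et al.\ \cite{bbhsy}. For $k=2$ it recovers the integer representability
of $2M_5$, which is due to Schroeder (see \cite[Section 5.2]{cheng}).

Our germ operators are the face operators of \cite[Section 3]{cheng}, where they
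are credited to Zimmermann and Myrisiotis. Lemma~\ref{lem:flip} is the
cone-reversal argument of Lawrence and Varchenko \cite{lawrence,varchenko}. We
apply it with control over where the individual neurons cancel.

\subsection{Organization and verification}

Section~\ref{sec:prelim} develops germs and volume parity, and
Section~\ref{sec:lower} proves both lower bounds. Section~\ref{sec:thin} shows
how to confine a representation to a thin cone. Section~\ref{sec:construct}
constructs the networks. No proof uses computer calculation. The values from
\cite{cheng} enter only the numerical statements above.

\section{Germs, half-space sums, and volume parity}\label{sec:prelim}

\subsection{Lattice functions and germs}

Let $V$ be a real vector space of dimension $s$, and let $\Lambda\subset V^*$ be
a lattice of rank $s$. Rationality refers to $\Lambda$. A \emph{lattice function}
is a continuous, positively homogeneous, piecewise-linear function with finitely
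many pieces, all in $\Lambda$. Write $\N_k=\N_k(\Lambda)$ for the group of those
computed from a basis of $\Lambda$ by zero-bias integer networks with $k$ hidden
layers. The identity $a=\sigma(a)-\sigma(-a)$ gives $\N_{k-1}\subseteq\N_k$. For
a lattice polytope $P\subset V^*$, let $h_P=\max_{v\in P}v$, and normalize $\vol$
to be one on unimodular simplices. We use two standard facts.
\begin{enumerate}
\item[(F1)] For a lattice triangulation of $P$, the function $h_P$ is the sum of
the support functions of the maximal simplices, plus an integer combination of
those of smaller simplices \cite[Lemma 2]{brunck}.
\item[(F2)] Every lattice function is an integer combination of maxima of
affinely independent sets of its own pieces (compare \cite{wangsun}). Indeed, it
is a minimum of maxima of its pieces \cite{ovchinnikov}. Expand the minimum by
inclusion--exclusion and apply (F1).
\end{enumerate}

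The \emph{germ} of a piecewise-affine function $H$ at $u$ is
\[
 T_uH(y)=\lim_{\lambda\downarrow0}\frac{H(u+\lambda y)-H(u)}{\lambda}.
\]
It is constant as $u$ ranges over a relatively open cell $\tau$ of a subdivision
adapted to $H$, and we then write $T_\tau H$. The germ $T_u\sigma(H)$ is one of
$0$, $T_uH$, and $\sigma(T_uH)$. Consequently every germ of an integer network
with $k$ hidden layers and real biases belongs to $\N_k$.

We integrate with respect to the additive Euler characteristic $\chi$, which is
$(-1)^j$ on a relatively open polyhedron of dimension $j$. This integral
satisfies Fubini's theorem \cite{schapira}. Half-open intervals and closed
half-lines have $\chi=0$.

\subsection{A half-space operator}

\begin{lemma}[Reversed cones]\label{lem:flip}
Let $H$ be linear on the cones of a complete simplicial fan, with piece $H_C$ on
the chamber $C$. Let the linear form $\ell$ vanish on no ray of the fan. Obtain
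$C^\flat$ from $C$ by reversing the $n(C)$ rays on which $\ell<0$. For any
function $\varphi$ and all $y$ outside finitely many hyperplanes,
\begin{equation}\label{eq:flip}
 \sum_{\tau\subseteq\{\ell\le0\}}(-1)^{\dim\tau}\varphi\bigl(T_\tau H(y)\bigr)
 =\sum_C(-1)^{n(C)}\varphi\bigl(H_C(y)\bigr)\,\one_{C^\flat}(y).
\end{equation}
\end{lemma}

\begin{proof}
Expand $y$ in the rays of $C$. Let $Y$ be the set of rays with negative
coefficient, and $N$ the set of rays with $\ell<0$. The chamber $C$ supplies the
value $T_\tau H(y)$ exactly when $\tau$ is a face of $C$ containing $Y$. The sum
of $(-1)^{\dim\tau}$ over $Y\subseteq\tau\subseteq N$ is $(-1)^{n(C)}$ if $Y=N$
and zero otherwise. The condition $Y=N$ means $y\in C^\flat$.
\end{proof}

Now suppose that $\ell$ vanishes on no rational line, and define
\[
 \Op H=\int_{\{\ell\le0\}}T_uH\,d\chi(u).
\]
We call $H$ \emph{flat} if, for some rational $u\ne0$, we have
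$H(y+\lambda u)=H(y)+\lambda H(u)$ for all $y$ and $\lambda$. Examples are germs
of lattice functions along nonzero rational cones and support functions of
lower-dimensional lattice polytopes.

\begin{lemma}[Half-space sums]\label{lem:half}
The operator $\Op$ is additive on lattice functions. For every rational
simplicial fan adapted to $H$,
\begin{equation}\label{eq:half}
 \Op H=\sum_{\tau\subseteq\{\ell\le0\}}(-1)^{\dim\tau}T_\tau H.
\end{equation}
If the support of $H$ lies in $\{\ell>0\}\cup\{0\}$, then $\Op H=H$. If $H$ is
flat, then $\Op H=0$.
\end{lemma}

\begin{proof}
A relatively open cone on which $\ell$ changes sign meets $\{\ell\le0\}$ in a set
with $\chi=0$. This gives \eqref{eq:half}. Under the support hypothesis only the
term $T_0H=H$ remains. If $H$ is flat in direction $u$, the integrand is constant
on lines parallel to $u$. These meet $\{\ell\le0\}$ in closed half-lines, so
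Fubini's theorem gives zero.
\end{proof}

\subsection{Parity in the critical dimension}

\begin{lemma}[Parity]\label{lem:parity}
Let $k\ge2$ and $s=2^k$. There is a homomorphism $\nu$ from lattice functions
onto $\F_2$ with kernel $\N_k$, and $\nu(h_P)\equiv\vol P\pmod2$. In particular,
$E^{(k)}_s=2$.
\end{lemma}

\begin{proof}
Work modulo $\N_k$. Maxima of at most $s$ forms vanish in the quotient, and by
(F2) so do all flat functions. Consider a simplex with vertices $v_0,\dots,v_s$.
Put $v_0'=v_1+v_2-v_0$ and $b=\max(v_1,\dots,v_s)$. Since $\min(v_0,v_0')\le b$,
\[
 \max(v_0,b)+\max(v_0',b)=\max(v_0,v_0',b)+b.
\]
The function $\max(v_0,v_0',v_1,v_2)=v_0+\sigma(v_1-v_0)+\sigma(v_2-v_0)$ lies in
$\N_1$. Grouping $v_3,\dots,v_s$ in pairs therefore expresses $\max(v_0,v_0',b)$
as a maximum of $2^{k-1}$ functions in $\N_1$, and it lies in $\N_k$. Thus the
flip $v_0\mapsto v_0'$ negates the class of the simplex.

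A second flip, using $v_1$ and $v_3$, carries $v_0'$ to $v_0+v_3-v_2$. Hence
translating a vertex by the difference of two others preserves the class. These
moves and permutations of the vertices realize all elementary operations on the
edges at a fixed vertex. The class therefore depends only on the lattice spanned
by the edges. A flip preserves that lattice, so twice the class is zero.

By the Smith normal form we may take the edges at one vertex to be
$d_1b_1,\dots,d_sb_s$ for a basis $b_i$ of $\Lambda$. Cutting the first edge into
$d_1$ parts yields $d_1$ simplices with edge lattice spanned by
$b_1,d_2b_2,\dots,d_sb_s$. Continuing, the class is $d_1\cdots d_s$ times that of
$f_s$. By (F1) and (F2), the quotient is generated by $f_s$, and $h_P$ has class
$(\vol P)f_s$. Finally, $f_s\notin\N_k$ by \cite[Theorem 3]{hhl}.
\end{proof}

Two consequences will be used below. By \eqref{eq:half}, $\nu(\Op H)=\nu(H)$. If
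$\Lambda$ is replaced by a larger lattice in which it has index $d$, then $\nu$
is multiplied by $d$.

\begin{lemma}[Flag formula]\label{lem:flag}
Let $s=2^k$ with $k\ge2$, and let the lattice function $g$ be linear on the
chambers of an essential central rational arrangement in $V$. For each cell
$\tau$, let $\gamma(\tau)$ be the piece of $g$ on some chamber whose closure
contains $\tau$. Then
\[
 \nu(g)\equiv\sum_{\tau_0<\dots<\tau_s}
 \det\bigl(\gamma(\tau_1)-\gamma(\tau_0),\dots,\gamma(\tau_s)-\gamma(\tau_0)\bigr)
 \pmod2,
\]
where the sum is over complete flags of cells.
\end{lemma}

\begin{proof}
Add to $g$ a large even multiple of $\sum|a|$, with one lattice normal $a$ for
each hyperplane. Neither side changes modulo two, and now $g=h_P$ for a polytope
$P$ whose normal fan is the given one. Each $\gamma(\tau)$ is a vertex of the face
of $P$ dual to $\tau$. With orientation signs, the sum is the volume of the
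barycentric subdivision of $P$ after each barycenter has been moved to a vertex
of its face. This motion keeps each facet within its hyperplane and so preserves
the total signed volume $\vol P$.
\end{proof}

\section{Lower bounds on restricted domains}\label{sec:lower}

\subsection{An enclosed tie}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(1)]
Let $F$ be the network and put $d=r-1$. For $\|y\|_\infty\le1/2$, set
\[
 g(y)=F\bigl(\tfrac12+y_1,\dots,\tfrac12+y_d,\tfrac12,0,\dots,0\bigr)
      -m\bigl(\tfrac12+f_d(y)\bigr).
\]
If $\|y\|_\infty\ge\eps$, the argument of $F$ lies in $U$, and $g(y)=0$. Extend
$g$ by zero to $\R^d$. For $u\ne0$, the germ $mT_uf_d$ also occurs at a positive
multiple of $u$ with $\eps<\|u\|_\infty<1/2$, where it is a germ of a network.
Hence $T_ug\in\N_k$ for every $u\ne0$, whereas $T_0g\equiv-mf_d$ modulo $\N_k$.

Fix $y\ne0$. On each line parallel to $y$, the function $u\mapsto T_ug(y)$ has
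bounded support and is constant on half-open intervals. Therefore
$\int_{\R^d}T_ug\,d\chi(u)=0$. Choose a subdivision adapted to $g$ that has the
origin as a cell. The integral is then $T_0g$ plus a signed sum of germs at
nonzero points. It follows that $mf_d\in\N_k$.
\end{proof}

\subsection{Cycles of ties}

\begin{proposition}[Cycle obstruction]\label{prop:cycle}
In Theorem~\ref{thm:main}, the second condition implies the third.
\end{proposition}

\begin{proof}
Put $s=2^k$. Suppose that $F=mM_n$ on $U_\K(\eps)$ with $m$ odd, and that $\K$ has
a nonzero $(s-1)$-cycle $z$ over $\F_2$. Regard $z$ as a set of $s$-element faces,
and fix $S_0\in z$. Choose an arrangement of affine hyperplanes with integer
normals such that $F$ is affine on each chamber. For each cell $\tau$, choose a
chamber whose closure contains $\tau$. Let $\gamma(\tau)\in\Z^n$ be the gradient
there, and let $\bar\gamma(\tau)\in\F_2^{S_0}$ be its projection modulo two.

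Choose points $p_i\in(0,1)^n$ close to the unit vectors $e_i$, and a further
point $p_*$. Take them in general position, so that the simplices
$\Theta_S=\conv(p_*,p_i:i\in S)$ for $S\in z$, and all their faces, are
nondegenerate and transverse to the flats of the arrangement. Let $S'$ be a
nonempty subset of a member of $z$. Since $\eps<1/s$, every point $x$ in a
neighborhood of $\conv(p_i:i\in S')$ lies in the cube and has
$A_\eps(x)\subseteq S'$. Every chamber touching this simplex therefore has
gradient $me_i$ for some $i\in S'$.

The arrangement subdivides the simplices $\Theta_S$ compatibly along their faces.
Pass to barycentric subdivisions, and label each vertex by $\bar\gamma(\tau)$,
where $\tau$ is the cell of the arrangement containing it. Let $\beta$ be the
$(s-1)$-cochain that assigns to a simplex the determinant of its $s$ labels. Its
coboundary assigns to an $s$-simplex the value
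$\det(\bar\gamma_1-\bar\gamma_0,\dots,\bar\gamma_s-\bar\gamma_0)$.

The boundary of $\sum_{S\in z}\Theta_S$ is the realization of $z$. On the
realization of $S\ne S_0$, the labels span a proper subspace, so $\beta$ vanishes.
On that of $S_0$ they form a Sperner labeling. By Sperner's lemma,
\begin{equation}\label{eq:sperner}
 \sum_{S\in z}(\delta\beta)(\Theta_S)=1.
\end{equation}

We now show that each summand is zero. A barycentric simplex of $\Theta_S$ is a
flag of cells beginning at a vertex $x$ of the induced subdivision. Group the
simplices according to $x$, and let $W$ be the direction space of the cell of the
arrangement containing $x$. All gradients in one group agree on $W$. If $x$ lies
on the boundary of $\Theta_S$, transversality gives $\operatorname{codim}W<s$,
and every determinant in the group vanishes.

If $x$ is interior, then $\operatorname{codim}W=s$, and the group corresponds to
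the complete flags of the local arrangement in $\R^n/W$. Let $\Lambda$ be the
lattice of integer forms vanishing on $W$. Subtracting one of its pieces from
$T_xF$ gives a lattice function $g$ on $\R^n/W$. Composition with an integer
linear section shows that $g\in\N_k(\Lambda)$. By Lemma~\ref{lem:flag}, the group
contributes $\nu(g)$ times the determinant of the projection
$\Lambda\to\Z^{S_0}$. Since $\nu(g)=0$, this contradicts \eqref{eq:sperner}.
\end{proof}

\section{Presentations with thin carriers}\label{sec:thin}

\subsection{Switching off a representation}

Fix $k\ge2$. A \emph{gate} is a function $H$ or $\sigma(H)$ with $H\in\N_{k-1}$.
Germs of gates are gates. A \emph{presentation} of $g$ is an expression
$g=\sum_ia_iG_i$ with integers $a_i$ and gates $G_i$. For $p\ge0$, put
\[
 \varphi_p(a)=\sigma(a-p)-\sigma(-a-p),\qquad
 \widehat g(y,p)=\sum_ia_i\varphi_p\bigl(G_i(y)\bigr).
\]
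Then $\widehat g(y,0)=g(y)$, and $\widehat g(y,p)=0$ once $p\ge\max_i|G_i(y)|$.
Note that $\varphi_p(\sigma(H))=\sigma(H-p)$. Thus substituting a nonnegative
integer network with one hidden layer for $p$ still gives an integer network with
$k$ hidden layers. The \emph{carrier} of the presentation is the closure of the
set of $y$ such that $\widehat g(y,p)\ne0$ for some $p\ge0$. It can be much larger
than the support of $g$, because gates that cancel at $p=0$ need not cancel later.

To control carriers we work with sequences indexed by $t=1,2,\dots$, and usually
omit the index. We pass to subsequences finitely many times, so all conclusions
are asserted along a subsequence. Let $V=\R^s$ and $o=(1,\dots,1)$, and let
$\Lambda=\Lambda_t$ be any sequence of lattices in $V^*$. Fix $\ell$ with
$\ell(o)>0$ that vanishes on no rational line of any $\Lambda_t$.

A sequence of cones is \emph{thin} if, apart from the origin, it is eventually
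contained in every open cone about $o$. A sequence of lattice functions is
\emph{thin} if its supports are thin and its numbers of pieces are bounded. It is
\emph{removable} if it has presentations with thin carriers and a bounded total
number of neurons. No bound is imposed on weights or coefficients. Integer
combinations of boundedly many removable sequences are removable.

For a removable sequence, choose integers $K=K_t$ such that
$|G_i(y)|\le K\|y\|_\infty/t$ for all its gates. Then
\begin{equation}\label{eq:switch}
 \widehat g(y,Kp)\ne0\quad\Longrightarrow\quad
 y\text{ is a nonzero point of the carrier and }p<\|y\|_\infty/t.
\end{equation}

\begin{lemma}[Templates]\label{lem:template}
Let $\Psi\in\N_k(\Lambda_0)$ be a fixed function on $\R^s$. There is a finite set
$\mathcal R$ of lines in $\R^s$ with the following property. Suppose that
isomorphisms $L_t:V\to\R^s$ pull $\Lambda_0$ back into $\Lambda_t$, and that
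$L_t^{-1}\rho\to\R o$ for every $\rho\in\mathcal R$. Then $\Op(\Psi\circ L_t)$ is
removable.
\end{lemma}

\begin{proof}
Fix a presentation of $\Psi$ and a rational simplicial fan for each of its gates.
Let $\mathcal R$ consist of the lines spanned by their rays. For a gate $G$,
formula \eqref{eq:half} is a presentation of $\Op(G\circ L_t)$ of bounded size.
Apply \eqref{eq:flip} with $\varphi=\varphi_p$. By continuity, the carrier lies in
the union of the cones $C^\flat$. These are generated by the halves of the lines
$L_t^{-1}\rho$ on which $\ell>0$, so they are thin.
\end{proof}

\subsection{Distant vertices}

Assume $s\ge2$ for the rest of this section. The hypothesis of
Lemma~\ref{lem:template} will be arranged by a large shear.

\begin{lemma}[Shear]\label{lem:shear}
Consider finitely many sequences $(\pi_t,c_t,\rho_t)$, where
$\pi_t:V\to\R^{s-1}$ is a surjection with $\ker\pi_t\to\R o$, $c_t\in V^*$, and
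$\rho_t$ is a line in $\R^s$. There are a unit form $\theta$ with $\theta(o)=0$ and
numbers $Q_t$ with the following property. If $\|w_t\|\ge Q_t$ and
$w_t/\|w_t\|\to\theta$, and the maps $L_t=(\pi_t,w_t-c_t)$ are invertible, then
$L_t^{-1}\rho_t\to\R o$ for each of the given sequences.
\end{lemma}

\begin{proof}
Let $\ker\pi_t$ be spanned by $n_t\to o$, and let $\rho_t$ be spanned by
$(\rho_t',\rho_t'')\in\R^{s-1}\times\R$. If $\rho_t'=0$, the inverse image is
$\R n_t$. Otherwise choose a unit vector $d_t\perp o$ with $\pi_td_t=b_t\rho_t'$,
and pass to a subsequence with $d_t\to d$. Choose $\theta$ nonzero on the finitely
many limits $d$. Choose $Q_t$ with $(\|c_t\|+|b_t\rho_t''|)/Q_t\to0$. The inverse
image is then spanned by $n_t+\lambda_td_t$, where
\[
 \lambda_t=\frac{(w_t-c_t)(n_t)}{b_t\rho_t''-(w_t-c_t)(d_t)}
 \longrightarrow-\frac{\theta(o)}{\theta(d)}=0.\qedhere
\]
\end{proof}

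For a nondegenerate lattice simplex $\Sigma=(v_0,\dots,v_s)$, write
$[\Sigma]=\Op h_\Sigma$ and $L_\Sigma=(v_1-v_0,\dots,v_s-v_0)$. Thus
$[\Sigma]=\Op(f_s\circ L_\Sigma)$. A sequence of simplices is \emph{steep} if all
its facet normals tend to $\R o$. It is \emph{$\mathcal R$-steep} if, in addition,
$L_\Sigma^{-1}\rho\to\R o$ for each $\rho\in\mathcal R$.

\begin{lemma}[Steep decomposition]\label{lem:steep}
Every thin sequence $g$ is an integer combination of boundedly many sequences
$[\Sigma]$ with $\Sigma$ steep.
\end{lemma}

\begin{proof}
Choose rational simplicial fans adapted to $g$, with boundedly many cones. Let
$w\in\Lambda$ be negative on the nonzero points of the support of $g$ and nonzero
on every ray of the fan. After multiplying $w$ by a large integer, we have
$\max(g,w)=g+\sigma(w)$. We may also assume that $w\ge g_C$ on every cone
$C^\flat$ formed with respect to $w$.

Apply \eqref{eq:flip} with $w$ in place of $\ell$ and with
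$\varphi(a)=\max(a,w(y))$. The right side is
$w(y)\sum_C(-1)^{n(C)}\one_{C^\flat}(y)$. By \eqref{eq:flip} for $\varphi=1$, this
last sum is constant for generic $y$, and it vanishes where $w<0$. Hence
\[
 \sum_{\tau\subseteq\{w\le0\}}(-1)^{\dim\tau}\max(T_\tau g,w)=0.
\]
Apply $\Op$. For large $t$, the term $\tau=0$ becomes $g$. The terms with
$\dim\tau\ge2$ or $T_\tau g=0$ are flat and disappear. We obtain
\[
 g=\sum_\tau\Op\max(T_\tau g,w),
\]
summed over the rays $\tau$ with $T_\tau g\ne0$. These rays lie in the support, so
they tend to the ray through $o$.

For such a ray, let $c$ be a piece of $T_\tau g$, and let $\pi$ give lattice
coordinates on $V/\R\tau$. Then
\[
 \max(T_\tau g,w)=c+\Psi\circ(\pi,w-c),
\]
where $\Psi$ is a lattice function on $\R^s$ with boundedly many pieces, and
$\Psi$ does not depend on $w$. Decompose $\Psi$ into simplices by (F2). The
lower-dimensional ones are annihilated by $\Op$. Apply Lemma~\ref{lem:shear} to
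the facet normals of the others, for all the rays $\tau$ at once. Since
$\theta(o)=0$ and the supports are thin, we can choose $w$ as in the first
paragraph, as large as we wish, and with direction tending to $\theta$. The
pulled-back simplices are then steep.
\end{proof}

Let $\Sigma_i(w)$ denote $\Sigma$ with the vertex $v_i$ replaced by $w$.

\begin{lemma}[Coning]\label{lem:cone}
Given finitely many steep sequences and a finite set of lines $\mathcal R$, there
is a sequence $w\in\Lambda$, in any prescribed classes modulo $2\Lambda$, such that
for each given $\Sigma$ all the $\Sigma_i(w)$ are $\mathcal R$-steep and
\begin{equation}\label{eq:cone}
 [\Sigma]=\sum_{i=0}^s\pm[\Sigma_i(w)].
\end{equation}
\end{lemma}

\begin{proof}
Up to a fixed change of coordinates in $\R^s$, the map $L_{\Sigma_i(w)}$ has the
form $(\pi,w-c)$, where $\ker\pi$ is the normal of the facet opposite $v_i$. Apply
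Lemma~\ref{lem:shear} to $\mathcal R$ and to the facet normals of the standard
simplex. Choose $w$ as required there, in the prescribed class, and off all facet
hyperplanes. The polytope $\conv(\Sigma,w)$ is triangulated by $\Sigma$ together
with the cones from $w$ over the facets visible from $w$. It is also triangulated
by the cones over the other facets. Now (F1) and Lemma~\ref{lem:half} give
\eqref{eq:cone}.
\end{proof}

\subsection{Removable sequences}

\begin{proposition}[Thin presentations]\label{prop:thin}
Let $g$ be a thin sequence on $\R^s$, where $s\ge2$.
\begin{enumerate}
\item The sequence $E_s^{(k)}g$ is removable.
\item If $s=2^k$ and $\nu(g_t)=0$ for all $t$, then $g$ is removable.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma$ be steep. Take $\mathcal R$ from Lemma~\ref{lem:template} for the
template $E_s^{(k)}f_s$. Lemma~\ref{lem:cone} then shows that
$E_s^{(k)}[\Sigma]$ is removable. With Lemma~\ref{lem:steep}, this proves the
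first assertion.

For the second, write $\sim$ for equality modulo removable sequences. We have just
seen that $2[\Sigma]\sim0$. Since $\nu([\Sigma])\equiv\vol\Sigma$, it suffices to
prove that steep sequences of even volume are removable, and that any two steep
sequences of odd volume are equivalent.

\emph{Even volume.} For a nonempty $I\subseteq[s]$, let $\Lambda^I$ be the lattice
generated by the coordinates $y_1,\dots,y_s$ and by $\frac12\sum_{i\in I}y_i$. By
Lemma~\ref{lem:parity}, $f_s\in\N_k(\Lambda^I)$. Let $\mathcal R$ contain the
lines given by Lemma~\ref{lem:template} for these finitely many templates. If
$\vol\Sigma$ is even, the edges at $v_0$ are dependent modulo $2\Lambda$, so
$L_\Sigma$ pulls some $\Lambda^I$ back into $\Lambda$. Thus an $\mathcal R$-steep
sequence of even volume is removable. For a general steep sequence of even volume,
apply \eqref{eq:cone} with $w\equiv v_0\pmod{2\Lambda}$. Every $\Sigma_i(w)$ then
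has even volume, and $[\Sigma]\sim0$.

\emph{Odd volume.} Apply \eqref{eq:cone} with $w\equiv v_i$. For $j\ne i$, the
simplex $\Sigma_j(w)$ has two congruent vertices and hence even volume. Therefore
\begin{equation}\label{eq:move}
 [\Sigma]\sim[\Sigma_i(w)].
\end{equation}
In particular, we may make $\Sigma$ $\mathcal R$-steep for any prescribed
$\mathcal R$ without changing its vertices modulo two.

Let $\Sigma$ and $\Sigma'$ have odd volume. Their vertices are affine bases of
$\Lambda/2\Lambda$, and along a subsequence the affine change of basis between them
is constant. Lift it to an integral unimodular affine change of basis $\alpha$.
Then $\alpha\Sigma$ is congruent to $\Sigma'$, vertex by vertex. We have
$h_\Sigma-h_{\alpha\Sigma}=\Psi\circ L_\Sigma$, where $\Psi$ is a fixed difference
of support functions of two unimodular simplices. By Lemma~\ref{lem:parity},
$\Psi\in\N_k$. Let $\mathcal R$ contain the lines for this template and the facet
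normals of both simplices, and make $\Sigma$ $\mathcal R$-steep. Then
$\alpha\Sigma$ is steep and $[\Sigma]\sim[\alpha\Sigma]$. Finally, apply
\eqref{eq:move} to $\alpha\Sigma$ and $\Sigma'$ with the same $w$, for
$i=0,\dots,s$ in turn. After these $s+1$ moves the two simplices coincide.
\end{proof}

\section{Construction of the networks}\label{sec:construct}

\subsection{Gluing along ties}

For $S\subseteq[n]$, let $x_S$ list the coordinates in $S$ in increasing order of
index. Write $M$ for the maximum of any list. For
$\varnothing\ne S\subseteq T\subseteq[n]$, define the penalty
\[
 P_{S,T}(x)=\sum_{l\in T\setminus S}\sigma(x_l-x_{\min S}).
\]

\begin{proposition}[Gluing]\label{prop:glue}
Let $q\ge1$ and $m=E_1^{(k)}\cdots E_q^{(k)}$. There are numbers $\delta_t\to0$ and
a thin sequence $e_t$ on $\R^{q+1}$, vanishing unless
$\min y\ge(1-\delta_t)\max y>0$, with the following property. For every $n$ there
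are $F_t\in\N_k(\Z^n)$, with $O_{k,q}(n^2+n^q)$ neurons, such that if $M(x)>0$ and
$A=\{i:x_i\ge(1-\delta_t)M(x)\}$, then
\[
 F_t(x)=\begin{cases}
 mM(x),&|A|\le q,\\
 mM(x)-e_t(x_A),&|A|=q+1.
 \end{cases}
\]
\end{proposition}

\begin{proof}
We construct thin sequences $e^1,\dots,e^{q+1}$, with $e^j$ defined on $\R^j$. For
$j\le q$, the sequence $e^j$ will have presentations of bounded size with thin
carriers, whose coefficients are divisible by $E_{j+1}^{(k)}\cdots E_q^{(k)}$.
Given these presentations, choose $K_j$ as in \eqref{eq:switch} and put
\[
 \Phi_{S,T}(x)=\widehat{e^j}\bigl(x_S,K_jP_{S,T}(x)\bigr),\qquad |S|=j.
\]
Begin with $e^1(y)=m\sigma(y)$. Having treated the sizes up to $j$, define
\begin{equation}\label{eq:error}
 e^{j+1}(y)=m\sigma\bigl(M(y)\bigr)
 -\sum_{\varnothing\ne S\subsetneq[j+1]}\Phi_{S,[j+1]}(y).
\end{equation}

Suppose that $|S|\le j$ and $\Phi_{S,T}(x)\ne0$. By \eqref{eq:switch}, the
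coordinates of $x_S$ are positive, their ratios are $1+o(1)$, and
$M(x_T)\le(1+1/t)M(x_S)$. Hence there are $\delta_t\to0$, independent of $T$ and
$x$, such that $M(x_T)>0$ and
\[
 S\subseteq A:=\{i\in T:x_i\ge(1-\delta_t)M(x_T)\}.
\]
This remains true if the numbers $\delta_t$ are enlarged. Moreover, for every
$S\subseteq A$ we have $P_{S,T}(x)=P_{S,A}(x)$, because the coordinates outside $A$
are smaller than those inside. Consequently, when $M(x_T)>0$,
\begin{equation}\label{eq:localize}
 \sum_{S\subseteq T,\ 1\le|S|\le j}\Phi_{S,T}(x)
 =\sum_{S\subseteq A,\ 1\le|S|\le j}\Phi_{S,A}(x).
\end{equation}
Now $\Phi_{A,A}(x)=e^{|A|}(x_A)$. By \eqref{eq:error}, the right side of
\eqref{eq:localize} is $mM(x_T)$ if $|A|\le j$, and it is $mM(x_T)-e^{j+1}(x_A)$ if
$|A|=j+1$. When $M(x_T)\le0$, every term on the left vanishes.

Take $T=[j+1]$. It follows that $e^{j+1}(y)=0$ unless
$\min y\ge(1-\delta_t)\max y>0$. The networks in \eqref{eq:error} have bounded
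size, so $e^{j+1}$ has boundedly many pieces and is thin. It is also divisible by
$E_{j+1}^{(k)}\cdots E_q^{(k)}$. If $j<q$, Proposition~\ref{prop:thin}(1) applied
to the quotient gives the presentations needed to continue.

Finally, put $e=e^{q+1}$ and $F=\sum_{1\le|S|\le q}\Phi_{S,[n]}$. The stated values
follow from \eqref{eq:localize}. The penalties share $O(n^2)$ first-layer neurons,
and each of the $O(n^q)$ terms needs boundedly many further neurons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(2)]
Take $q=r-1$ and choose $t$ with $\delta_t<\eps$. For $x\in U$ we have
$0<M(x)\le1$, so $A\subseteq A_\eps(x)$ and $F_t(x)=mM(x)$. The two bounds on the
multiplier coincide for $r\le2^k+1$ because $E_j^{(k)}=1$ for $j<2^k$.
\end{proof}

\subsection{Cancelling the largest ties}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first condition trivially implies the second, and Proposition~\ref{prop:cycle}
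shows that the second implies the third. Assume the third, and put $s=2^k$. No face
of $\K$ has more than $s$ elements, since the boundary of an $(s+1)$-element face
would be a cycle. Let $\mathcal S$ be the set of $s$-element faces.

If $0\ne x\in U_\K(\eps)$, then $x/M(x)\in U_\K(\eps)$. By homogeneity it suffices
to represent $M$ on
\[
 X=\{x\in U_\K(\eps):M(x)=1\}.
\]
Call a sequence of functions on $X$ \emph{realizable} if its terms are eventually
restrictions of functions in $\N_k(\Z^n)$. For $S\in\mathcal S$, let
$X_S=\{x\in X:x_i\ge1-\eps/2\text{ for all }i\in S\}$. On $X_S$ we have
$A_\eps(x)=S$. Thus these sets are disjoint, and $P_{S,[n]}=0$ on $X_S$.

\emph{Step 1: the errors.}
Apply Proposition~\ref{prop:glue} with $q=s-1$, so that $m=1$. Let $B=B_t$ be
integer matrices with $B_t/\beta_t\to I$ for some $\beta_t>0$, and let $B_S$
consist of the rows in $S$. For large $t$ and every $x\in X$, the set $A$ belonging
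to $Bx$ lies in $\{i:x_i\ge1-\eps/2\}$, which is a face of $\K$. Hence
\begin{equation}\label{eq:tubes}
 F(Bx)=M(Bx)-\sum_{S\in\mathcal S}\one_{X_S}(x)\,e(B_Sx)\qquad(x\in X).
\end{equation}
Here we use that, if $x\in X_S$ and $A\ne S$, then $A\subsetneq S$ and
$e(B_Sx)=0$. Taking $B=I$ reduces the theorem to showing that
$\one_{X_{S_0}}e(x_{S_0})$ is realizable for each $S_0\in\mathcal S$.

\emph{Step 2: even errors are realizable.}
Let $z=(z_i)_{i\in S}$ be a sequence of tuples of linear forms tending to $x_S$.
Suppose that the integer forms in their span constitute a lattice $\Lambda$ of rank
$s$, and regard $\Lambda$ as a lattice of forms in $z$. Let $g$ be a thin sequence
for $\Lambda$ with $\nu(g)=0$. We claim that $\one_{X_S}g(z(x))$ is realizable.

By Proposition~\ref{prop:thin}(2), $g$ is removable. Consider the network
$\widehat g(z(x),KP_{S,[n]}(x))$. It equals $g(z(x))$ on $X_S$. If it is nonzero at
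$x\in X$, then \eqref{eq:switch} gives $M(x_S)\ge1-o(1)$ and places $z(x)$ in a thin
cone. For large $t$ this forces $x\in X_S$, proving the claim.

In particular, $\one_{X_S}e(B_Sx)$ is realizable whenever the rows of $B_S$ are
dependent modulo two. Indeed, take $z=B_S/\beta$. The rows span a sublattice of even
index in $\Lambda$, so the parity of $e\circ B_S$ is zero.

\emph{Step 3: lattices with a common reduction.}
Fix $S_0\in\mathcal S$. Choose integer forms $b_1,\dots,b_n$ in the variables
$x_{S_0}$, any $s$ of which are independent, with $b_i=x_i$ for $i\in S_0$. Let $N$
be a power of two dividing none of their $s\times s$ determinants. Put
\[
 z_i=x_i\quad(i\in S_0),\qquad z_i=x_i+\frac{b_i}{Nt}\quad(i\notin S_0).
\]
For $|J|\le s$, let $\Lambda_J$ be the lattice of integer forms in the span of the
$z_i$ with $i\in J$.

For $|J|=s$, consider the integer matrix with rows $z_i$ for $i\in J\cap S_0$ and
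$Ntz_i$ for $i\in J\setminus S_0$. Its minor on the columns $S_0$ is not divisible
by $N$, whereas all its other maximal minors are. Division by their greatest common
divisor gives the minors of a basis of $\Lambda_J$. Of these, only the one on $S_0$
is odd. Hence every such $\Lambda_J$ reduces modulo two to the same space
$\F_2^{S_0}$. Also, $\Lambda_{S_0}=\Z^{S_0}$.

\emph{Step 4: realizing a coboundary.}
Let $D$ be an $(s-1)$-element face. The lattice $\Lambda_D$ reduces to a hyperplane
of $\F_2^{S_0}$. Choose a form $v$ with coefficients in $\{0,1\}$ whose reduction
lies in $\F_2^{S_0}$ but outside this hyperplane. Choose the rows of an integer
matrix $B=B^D$ as follows. For $i\in D$, take $B_i\in\Lambda_D$ reducing to a basis
of the hyperplane. For $j\notin D$, take $B_j\in\Lambda_{D\cup\{j\}}$ congruent to
$v$ modulo two. Then add $\beta z_i$ to the $i$th row for every $i$, where $\beta$ is
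a sufficiently large multiple of $2Nt$. All these conditions persist, and now
$B/\beta\to I$.

Let $B'$ have rows $B_i+v$. Then $B'/\beta\to I$ and $M(B'x)=M(Bx)+v(x)$.
Subtracting the two instances of \eqref{eq:tubes} shows that
\[
 \sum_{S\in\mathcal S}\one_{X_S}\bigl(e(B_Sx)-e(B_S'x)\bigr)
\]
is realizable. Every $S\in\mathcal S$ contains an index outside $D$, so $B_S'$ has a
row that vanishes modulo two. If $S\not\supset D$, then $S$ contains two indices
outside $D$, so $B_S$ has two congruent rows. Step 2 removes all these terms.
Therefore
\begin{equation}\label{eq:ring}
 \sum_{S\in\mathcal S,\ S\supset D}\one_{X_S}\,e(B^D_Sx)
\end{equation}
is realizable. For $S\supset D$, the rows of $B_S^D$ span a sublattice of odd index
in $\Lambda_S$, and $B_S^D/\beta$ is obtained from $z_S$ by a matrix tending to the
identity. Thus $e\circ B_S^D$ is a thin sequence for $\Lambda_S$ in the coordinates
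$z_S$, and it has parity $\nu(e)$.

\emph{Step 5: cancellation.}
By hypothesis, the mod-two boundary map on $(s-1)$-chains is injective, so its
transpose is surjective. Hence there is a family $\mathcal D$ of $(s-1)$-element
faces such that $S_0$ contains an odd number of its members and every other
$S\in\mathcal S$ contains an even number. Add \eqref{eq:ring}, for all
$D\in\mathcal D$, to $\one_{X_{S_0}}e(x_{S_0})$. The result is
$\sum_S\one_{X_S}g_S$, where $g_S$ is a sum of an even number of thin sequences for
$\Lambda_S$, each of parity $\nu(e)$. Thus $\nu(g_S)=0$, and the result is realizable
by Step 2. It follows that $\one_{X_{S_0}}e(x_{S_0})$ is realizable.

Only finitely many sequences have been used. Any sufficiently large $t$ in a common
subsequence gives the required network.
\end{proof}

\section{Discussion}\label{sec:discussion}

For multiplier one and at least two hidden layers, Theorem~\ref{thm:main} decides
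which patterns of near ties can be admitted. If $\K$ has dimension at most $2^k-1$
and $\eps<2^{-k}$, the gluing construction also represents $2M_n$. The least
multiplier on $U_\K(\eps)$ is then two or one, according as $H_{2^k-1}(\K;\F_2)$ is
nonzero or zero.

The results have three limitations. First, for $n>r>2^k+1$,
Theorem~\ref{thm:gap} determines the prime divisors of the least multiplier but not,
in general, their exponents. The product in the upper bound arises because
Proposition~\ref{prop:thin}(1) is applied once for each size of tie. Second, we give
no bound on the weights or on the error outside the stated domain. Third, we do not
determine $E_6^{(2)}$, the constant left open in \cite{cheng}. By
Corollary~\ref{cor:local}, its value decides whether two dyadic hidden layers compute
the maximum of any number $n\ge7$ of inputs when at most six of them nearly tie for
the lead.

\end{document}
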